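# Reachability Cut-Offs for Inhibitor-Free Timed-Arc Petri Nets with Untimed Source and Target Places

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in timed-arc Petri nets (TAPN) is undecidable, so tools verify a model for one bound on the number of tokens at a time. We show how to treat all large instances at once. Consider a dense-time TAPN with transport arcs and age invariants but no inhibitor arcs, and markings $M$ and $M'$ that use only untimed places. Let $K$ be the set of all $k$ such that $k$ copies of $M$ can reach exactly $k$ copies of $M'$. For every fixed $k$, membership in $K$ is undecidable. We prove that $K$ is nevertheless computable up to finitely many elements: we decide whether it is empty, and otherwise compute its period and a threshold above which it is periodic. Nonemptiness is coNP-complete when numbers are unary and the number of tokens taken by a transition has a fixed bound of at least two. The proof translates runs into linear constraints on polynomials with rational exponents and solves them by a local-global principle. Nonemptiness becomes undecidable if inhibitor arcs are allowed, or if the initial tokens can be forced to start simultaneously.

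## 1 Introduction

Timed-arc Petri nets [8] give every token a real-valued age and every input arc an interval of admissible ages. Practical models also use transport arcs, which move a token without resetting its age, and age invariants, which force tokens to leave a place in time. Reachability is undecidable already for the basic model [24]. Coverability is decidable there [2], but not once invariants are added [20].

David, Jacobsen, Jacobsen and Srba [10] therefore verify such nets up to a user-supplied bound on the number of tokens. Their algorithm exploits monotonicity, but it cannot do so in places with invariants or in places that the query requires to be empty. A question such as "can $k$ jobs all be completed, with nothing left behind?" must then be asked again for each $k$. Negative answers for small $k$ say nothing about larger ones. Section 2 shows a net with four transitions where the first positive answer is at $k=28$.

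We answer this question for all large $k$ at once. Our nets may be unbounded and may have strict guards, transport arcs and age invariants, but no inhibitor arcs. The source marking $M$ uses only untimed places in the sense of [10], so jobs may start at any time. The target marking $M'$ uses only places without invariants. For $K=\{k\ge1\mid kM\to^*kM'\}$ we prove the following.

- It is decidable whether $K$ is empty. If it is not, we compute $d$ and $k_0$ such that $K$ consists of multiples of $d$ and contains all of them from $k_0$ on (Theorem 5.4). If the net is bounded from every $kM$, then $K$ can be computed exactly.
- Nonemptiness of $K$ is in coNEXP. It is coNP-complete for unary numbers and any fixed bound, at least two, on the number of tokens that a transition takes (Theorems 5.4 and 6.2).
- Nonemptiness is undecidable if we allow inhibitor arcs, or drop the assumption on $M$, or drop the one on $M'$. Under all three assumptions, membership of a fixed $k$ is still undecidable (Theorem 6.3).

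Invariants destroy monotonicity, but runs can still be shifted in time and superposed. If we record the firing times of a transition as $\sum X^\tau$, these operations become multiplication by polynomials with nonnegative coefficients. Three features of the model obstruct a plain system of polynomial equations. A token may follow arbitrarily many transport arcs within one time unit, simultaneous firings must be causally ordered, and strict guards may require a time grid whose fineness is not known in advance. We handle the first two in Section 3 and the third in Section 4.

**Related work.** Abdulla et al. [1] showed that coverability from some number of initial tokens is PSPACE-complete. They allow timed initial tokens and the copying of ages, but no invariants, and their method relies on surplus tokens being harmless. André et al. [5] handle invariants and the question whether all processes reach a target. Their processes communicate by location guards or lossy broadcast, so the exact number of processes in a location does not matter. Akshay et al. [4] obtain decidable classes of unbounded nets by confining urgency, and for reachability also the timing constraints, to a bounded part of the net.

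For untimed systems, the cut-off problem asks whether $K$ contains all large numbers. It was studied by Horn and Sangnier [19] and solved for Petri nets in polynomial time by Balasubramanian, Esparza and Raskin [6]. Nonemptiness of $K$ is then continuous reachability [15], recently extended to ordered data by Blondin et al. [7]. Ordered data do not express exact delays. Our relation $\prec$ and its test by running sums correspond to the histograms of Hofman and Lasota [18]. We know of no earlier decision procedure for either problem on dense-time TAPN.

Linear equations over $\mathbb N[X]$ are undecidable in general [22]. Homogeneous ones obey a local-global principle due to Einsiedler, Mouat and Tuncel [14], which Dong developed further, in particular with degree constraints [12, 13]. Section 4 adapts this method to rational exponents with strict precedence and causality constraints, and also determines the period.

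## 2 Timed-Arc Petri Nets

Let $\mathbb N=\{0,1,2,\dots\}$. Intervals have endpoints in $\mathbb N\cup\{\infty\}$ and may be open, closed or half-open. Inequalities between vectors, including strict ones, are meant in every coordinate.

We begin with an example. A job is a token that may leave the place $\mathit{in}$ at any time. It releases one resource token when it starts, takes three resource tokens one time unit later, and releases three more after another unit, when it ends. A resource token must be used or discarded at age $0$.

Let $f$ be the sum of $X^\tau$ over the starting times of the jobs. All jobs can be completed exactly when $h=(1-3X+3X^2)f$ has nonnegative coefficients. If the first job starts at time $0$, then $h$ has constant term at least $1$, and
$$f=h\cdot(1+3X+6X^2+9X^3+9X^4+0X^5-27X^6-\cdots).$$
So at least $1+3+6+9+9=28$ jobs are needed. The first five terms of the series are a schedule for 28 jobs, with $h=1+27X^6$.

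If "three" is replaced by "four", the factor becomes $(1-2X)^2$. Then $h$ vanishes at $X=1/2$, so no positive number of jobs succeeds. The underlying untimed net succeeds with four jobs.

**Definition (TAPN).** A TAPN $N$ has finite sets $P$ of places and $T$ of transitions. Each place $p$ has an *invariant* $\iota(p)$, an interval containing $0$. Each transition has a finite list of arcs, possibly with repetitions. These are *input arcs* $(p,I)$, *output arcs* $p'$ and *transport arcs* $(p,I,p')$, where the interval $I$ is the *guard*. The *degree* of $N$ is the largest total number of input and transport arcs of a transition.

A *marking* is a finite multiset of tokens $(p,a)$ with age $a\in\iota(p)$. A transition *fires* by choosing distinct tokens for its input and transport arcs, each in the place $p$ of the arc and with age in its guard. Tokens on input arcs are removed. Tokens on transport arcs move to $p'$ and keep their ages. Each output arc creates a token of age $0$. A *delay* adds the same nonnegative real to all ages. Both kinds of step must respect the invariants.

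A place $p$ is *untimed* if $\iota(p)=[0,\infty)$ and all arcs leaving it are input arcs with guard $[0,\infty)$. For $M,M'\in\mathbb N^P$ we write $M\to^*M'$ if the marking with $M(p)$ tokens of age $0$ in each place $p$ can reach a marking with exactly $M'(p)$ tokens in each $p$.

**Definition (Admissible instance).** The triple $(N,M,M')$ is *admissible* if all places marked by $M$ are untimed and all places marked by $M'$ have invariant $[0,\infty)$. For any triple we put $K=\{k\ge 1\mid kM\to^*kM'\}$.

A *cycle* is a run from the empty marking to the empty marking. Its *Parikh vector* counts the firings of each transition. The set $\Pi(N)$ of Parikh vectors of cycles is closed under addition.

**Lemma 2.1.** *For an admissible instance one can construct a TAPN $N^\circ$ with a transition $t_0$ that has only output arcs, such that $K\cup\{0\}=\{\pi(t_0)\mid\pi\in\Pi(N^\circ)\}$.*

*Proof.* Add a transition $t_0$ that produces $M$ and one token in a fresh untimed place. Add a chain of transitions that passes this token through further untimed places and finally removes it. On the way, the chain consumes the tokens of $M'$ one at a time, with guard $[0,\infty)$.

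A run $kM\to^*kM'$ clearly extends to a cycle. Conversely, in a cycle every transition of the chain fires as often as $t_0$. Move the firings of $t_0$ to the beginning and those of the chain to the end. This only prolongs stays in places without invariants, and each prolonged stay ends with an input arc with guard $[0,\infty)$. ∎

We use the following description of a cycle. It is a finite sequence of *events*, each a transition with a time stamp, in nondecreasing order of time. The arcs of all events are partitioned into *histories*, one for each token. A history consists of an output arc, zero or more transport arcs and an input arc, taken from events in strictly increasing positions. Each later arc takes the token from the place $p$ where the previous arc put it, at an age that lies in the guard and in $\iota(p)$.

Invariants are downward closed, so this also ensures that they hold throughout each stay. The conditions on time stamps are linear and involve only differences. We may therefore assume that time stamps are rational, and we allow them to be negative.

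## 3 Algebraic Semantics

We now translate cycles into constraints on polynomials. The first step cuts the life of each token into pieces of length $0$ or $1$.

**Definition (Unit net).** A *unit net* is a TAPN without invariants whose places are of two kinds.

- A *flash place* has no transport arcs, and its input arcs have guard $[0,0]$.
- A *lap place* has input arcs with guard $[1,1]$, and transport arcs with guard $(0,1)$ that lead to lap places.

**Lemma 3.1.** *For every TAPN $N$ one can construct a unit net $N'$ whose transitions are auxiliary or copies of transitions of $N$. The set $\Pi(N)$ is obtained from $\Pi(N')$ by summing over copies and ignoring auxiliary transitions.*

*Proof.* Let $b$ be the largest constant of $N$. For an age $a$, let $[a]$ be $\min(\lfloor a\rfloor,b+1)$, plus $\frac12$ if $a$ is not an integer. Then $a$ and $[a]$ satisfy the same guards and invariants.

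The places of $N'$ are the pairs $(p,\alpha)$ with $\alpha\in\{0,\frac12,1,\dots,b+\frac32\}$, and a lap place $\bot$. A pair is a flash place if $\alpha$ is an integer and a lap place otherwise. For each $p$ and integer $\alpha$ there are two auxiliary transitions. One consumes from $(p,\alpha)$ and produces in $(p,\alpha+\frac12)$. The other consumes from $(p,\alpha+\frac12)$ and produces in $(p,\min(\alpha+1,b+1))$. A further auxiliary transition consumes from $\bot$.

A copy of a transition chooses a value $\alpha\in I\cap\iota(p)$ for each of its arcs $(p,I)$ or $(p,I,p')$.

- If $\alpha$ is an integer, the arc becomes an input arc from $(p,\alpha)$. A transport arc also gives an output arc to $(p',\alpha)$.
- Otherwise it becomes a transport arc from $(p,\alpha)$ to $(p',\alpha)$, or to $\bot$ if it was an input arc.
- An output arc to $p'$ becomes an output arc to $(p',0)$.

Take a cycle of $N$. Whenever a token reaches a positive integer age, bring it into a flash place before the original events of that time. After these events, send every surviving token of integer age on a new lap. A token consumed during a lap completes the lap in $\bot$. This gives a cycle of $N'$.

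Conversely, the tokens in a cycle of $N'$ link up into such chains, each starting at an output arc inherited from $N$. A chain of age $a$ is always used from a place of the form $(p,[a])$. So the chains are histories in $N$. ∎

A cycle of a unit net is *simple* if each token in a lap place is transported at no more than two distinct times. It may follow many arcs at each of these times. The next lemma superposes shifted copies of a cycle and exchanges tokens between the copies. The rounding it uses is inspired by digitization [17].

**Lemma 3.2.** *If a unit net has a cycle with Parikh vector $\pi$, then for some $h\geq1$ it has simple cycles with Parikh vectors $h\pi$ and $(h+1)\pi$.*

*Proof.* Choose an even $n\ge4$ such that all time stamps are even multiples of $1/n$, and measure time in steps of $1/n$. Every transport then occurs at an age between $2$ and $n-2$. We construct a simple cycle with Parikh vector $h\pi$ for both $h=n-3$ and $h=n-2$.

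For every event $e$ and every $0\le i<h$, create an event $(e,i)$ that occurs $i$ steps after $e$. Sort the new events by time, and break ties by the position of $e$ in the original cycle. A flash token passing from $e$ to $e'$ gives flash tokens passing from $(e,i)$ to $(e',i)$.

Consider a lap token that is created by $e_0$, transported by $e_1,\dots,e_r$ at ages $s_1\le\dots\le s_r$, and consumed by $e_{r+1}$. We replace it by $h$ tokens. Token $i$ is created by $(e_0,i)$ and consumed by $(e_{r+1},i)$. Its $j$-th transport is performed by $(e_j,i_j)$, where
$$i_j=(i+1-s_j)\bmod h .$$
For each $j$ the map $i\mapsto i_j$ is a bijection, so every arc of every new event is used once.

Since $-h\le i+1-s_j<h$, the age at the $j$-th transport is
$$s_j+i_j-i=\begin{cases}1&\text{if } s_j\le i+1,\\ h+1&\text{otherwise.}\end{cases}$$
Both values lie strictly between $0$ and $n$, and the ages are nondecreasing in $j$. Transports of equal age occur in the right order by the rule for ties. So we have valid histories, each with at most two transport times. ∎

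The events of a single instant form a run of an untimed Petri net. A set of transitions of such a net is *forward fireable* if it can be ordered so that every input place of a transition is an output place of an earlier one. It is *fireable* if this also holds, possibly with another order, after all arcs are reversed. Fireable sets are closed under union. The largest fireable subset of a given set is found in polynomial time by alternating forward and backward saturation.

A *T-invariant* is a vector of firing counts with total effect zero. The next lemma is a standard fact about continuous nets; compare [15, 6].

**Lemma 3.3.** *In an untimed net, the Parikh vector of a cycle is a T-invariant with fireable support. Conversely, if $y$ is such a T-invariant, then $cy$ is the Parikh vector of a cycle for all sufficiently large $c\in\mathbb N$.*

*Proof.* For the first claim, order the transitions by their first and by their last occurrences.

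For the second, let $U$ be the support of $y$. There is a run $\sigma$ over $U$ from $0$ to a marking $\mu$ that marks all places adjacent to $U$. To build it, follow the forward order, each time repeating the run so far until the next transition can fire without emptying a place. Symmetrically, there is a run $\sigma'$ over $U$ from such a marking $\mu'$ to $0$.

Choose $c_1$ so that subtracting the Parikh vectors of $\sigma$ and $\sigma'$ from $c_1y$ leaves a nonnegative vector $y_1$. The effect of $y_1$ is $\mu'-\mu$. Fire $\sigma^j$, then $j$ blocks with Parikh vector $y_1$, then $l$ blocks with Parikh vector $y$, and finally $\sigma'^j$. Before each block, every place adjacent to $U$ holds at least $j$ tokens. So for one large $j$ and all $l\ge0$ this is a cycle, with Parikh vector $(jc_1+l)y$. ∎

Let $R$ be the ring of finite sums $z=\sum c_\tau X^\tau$ with rational coefficients and rational exponents. We also regard $z$ as a function on $(0,\infty)$. Its lowest and highest exponents are $\operatorname{ord}z$ and $\deg z$, and $\operatorname{ord}0=\infty$.

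A *schedule* is an element of $R$ with coefficients in $\mathbb N$, that is, a finite multiset of times. We write $x\prec x'$ if some bijection from $x$ to $x'$ sends each time to a strictly later one. In that case the bijection between the sorted lists does so too.

**Definition (Schedule system).** A *schedule system* $\Sigma=(A,D,\mathcal S)$ in $m$ variables consists of a matrix $A$ over $\mathbb Z[X]$ with $m$ columns and entries of degree at most $1$, a set $D$ of ordered pairs of variables, and a union-closed family $\mathcal S$ of sets of variables with $\emptyset\in\mathcal S$. A *solution* is a vector $x$ of schedules such that

- $Ax=0$,
- $x_i\prec x_j$ for all $(i,j)\in D$, and
- $\{i\mid X^\tau\text{ occurs in }x_i\}\in\mathcal S$ for all $\tau$.

A solution is *full* if every $x_i$ is nonzero.

Solutions are closed under sums and under multiplication by $X^\tau$.

To define the system of a net $N$, we first derive an untimed net $V$ from its unit net $N'$. The places of $V$ are the flash places and all pairs $(q,q')$ of lap places. Such a pair stands for a token that began the current instant in $q$ and is now in $q'$. The transitions of $V$ are the following.

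- $\mathit{enter}(q)$ produces a token in $(q,q)$.
- $\mathit{leave}(q,q')$ consumes a token from $(q,q')$.
- Each transition of $N'$ has one copy for each way of tagging its transport arcs with lap places. An arc from $q'$ to $q''$ with tag $q$ moves a token from $(q,q')$ to $(q,q'')$. Arcs at flash places are kept. Input and output arcs at lap places are dropped.

We write $\mathit{in}(v,q)$ and $\mathit{out}(v,q)$ for the numbers of input and output arcs at $q$ that were dropped from $v$.

The system $\Sigma(N)$ has a variable $y_v$ for each transition $v$ of $V$. For each triple $\theta=(\theta_0,\theta_1,\theta_2)$ of lap places it has four variables, constrained by
$$x^0_\theta\prec x^1_\theta\prec x^2_\theta\prec x^3_\theta,\qquad x^3_\theta=X\,x^0_\theta. \tag{1}$$
One equation for each place of $V$ says that the incidence matrix of $V$ annihilates the vector $y$. For all lap places $q,q'$ we add
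$$\sum_v \mathit{out}(v,q)\,y_v=\sum_{\theta_0=q}x^0_\theta,\qquad \sum_v \mathit{in}(v,q)\,y_v=\sum_{\theta_2=q}x^3_\theta, \tag{2}$$
$$y_{\mathit{leave}(q,q')}=\sum_{(\theta_0,\theta_1)=(q,q')}x^1_\theta+\sum_{(\theta_1,\theta_2)=(q,q')}x^2_\theta. \tag{3}$$
A set of variables is in $\mathcal S$ if its $y$-variables form a fireable set. Finally, let $\Lambda$ be the linear map whose coordinate $t\in T$ sums the variables $y_v$ over all $v$ that descend from $t$.

The size of $\Sigma(N)$ is at most exponential. It is polynomial if the constants are unary and the degree is bounded. We can now relate its solutions to cycles.

**Theorem 3.4.** *Let $N$ be a TAPN.*

- *(Soundness) If $x$ solves $\Sigma(N)$, then $c\,\Lambda x(1)\in\Pi(N)$ for all sufficiently large $c\in\mathbb N$.*
- *(Completeness) If $\pi\in\Pi(N)$, then for some $h\ge1$ both $h\pi$ and $(h+1)\pi$ have the form $\Lambda x(1)$ for a solution $x$.*

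*Proof.* By Lemma 3.1 we may work with cycles of $N'$.

For completeness, Lemma 3.2 lets us start from a simple cycle. For each lap token, choose two distinct times strictly inside its life that include all its transport times. Call them its *visits*. Let $\theta$ list its places at birth, after the first visit and after the second. Record its birth, visits and death in $x^0_\theta,\dots,x^3_\theta$.

Each time $\tau$ gives a cycle of $V$. We fire $\mathit{enter}$ for each visit at $\tau$, then the suitably tagged events of time $\tau$, and then $\mathit{leave}$ for each visit. Take its Parikh vector as the coefficient of $X^\tau$ in $y$. Constraints (1)–(3) hold by construction, and the others hold by Lemma 3.3.

For soundness, the coefficient of each $X^\tau$ in $y$ is a T-invariant with fireable support, and only finitely many of these are nonzero. Multiply the solution by any large $c$. By Lemma 3.3, each coefficient is then the Parikh vector of a cycle $\sigma_\tau$ of $V$.

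For each $\theta$, sort the four schedules in (1). Entries in the same position have the form $s<s'<s''<s+1$. For each position, create a lap token that is born in $\theta_0$ at $s$, has visits at $s'$ and $s''$ leading to $\theta_1$ and $\theta_2$, and dies at $s+1$.

Follow the individual tokens in the pair places during $\sigma_\tau$. Each one enters with some $q$, follows a path of transport arcs from $q$ to some $q'$, and is removed by $\mathit{leave}(q,q')$. By (3), these paths can be matched with the visits at time $\tau$ from $q$ to $q'$. By (2), the dropped output and input arcs can be matched with the births and deaths.

Concatenate the runs $\sigma_\tau$ in order of time and erase $\mathit{enter}$ and $\mathit{leave}$. The matchings give valid histories for all lap tokens. Every flash token is consumed in the instant of its creation. So this is a cycle of $N'$ with the required firing counts. ∎

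## 4 Solvability via Local Witnesses

Fix a schedule system $\Sigma=(A,D,\mathcal S)$. Evaluating a solution at $X=\lambda$ gives weight $\lambda^\tau$ to a firing at time $\tau$. The limits $\lambda\to0$ and $\lambda\to\infty$ see only the first and the last firings. Each $\lambda$ thus yields a necessary condition for solvability, and we show that these conditions together are sufficient.

**Definition (Witness).** A *witness at* $\lambda\in[0,\infty]$ is a vector $z\in R^m$ with $Az=0$ that satisfies the following for all $(i,j)\in D$.

- For $\lambda\notin\{0,1,\infty\}$: $z(\lambda)>0$ and $(1-\lambda)(z_i(\lambda)-z_j(\lambda))>0$.
- For $\lambda=1$: $z(1)>0$, $z_i(1)=z_j(1)$, and the derivatives satisfy $z_i'(1)<z_j'(1)$.
- For $\lambda=0$: all coordinates have a positive lowest coefficient, $\operatorname{ord}z_i<\operatorname{ord}z_j$, and $\{l\mid\operatorname{ord}z_l\le\tau\}\in\mathcal S$ for all $\tau$.
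- For $\lambda=\infty$: all coordinates have a positive highest coefficient, $\deg z_i<\deg z_j$, and $\{l\mid\deg z_l\ge\tau\}\in\mathcal S$ for all $\tau$.

A witness may have negative coefficients.

We first express $\prec$ on a fixed grid. For $n\ge1$ put $Y=X^{1/n}$ and
$$w^n_{ij}(z)=\frac{Yz_i-z_j}{1-Y}=\frac{z_i-z_j}{1-Y}-z_i. \tag{4}$$

**Lemma 4.1.** *Schedules $x_i,x_j\in\mathbb N[Y^{\pm1}]$ satisfy $x_i\prec x_j$ if and only if $w^n_{ij}(x)\in\mathbb N[Y^{\pm1}]$.*

*Proof.* The quotient is a Laurent polynomial exactly when $x_i(1)=x_j(1)$. Its coefficient at a grid time $\tau$ is the number of times in $x_i$ below $\tau$, minus the number of times in $x_j$ up to and including $\tau$. These differences are all nonnegative exactly when each entry of the sorted list $x_i$ is below the corresponding entry of $x_j$. ∎

We use Pólya's theorem [16, Theorem 56] in the following form. If a real Laurent polynomial $f(Y)$ is positive on $(0,\infty)$, then for all large $l$ the product $(1+Y)^lf$ has positive coefficients at all exponents from its lowest to its highest. The next lemma is a one-variable form of the gluing argument of [14], with control over the extreme exponents.

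**Lemma 4.2.** *Consider finitely many vectors over $\mathbb Q[Y^{\pm1}]$ such that at every $y>0$ one of them is positive. Suppose that $u^0$ among them is positive for all small $y$, and $u^\infty$ for all large $y$. Then some $\mathbb Q[Y^{\pm1}]$-linear combination $f$ of the vectors has these properties:*

1. *Each $f_i$ has positive integer coefficients at all powers of $Y$ from its lowest to its highest, and these ranges have a common point.*
2. *Neither $\operatorname{ord}f_i-\operatorname{ord}u^0_i$ nor $\deg f_i-\deg u_i^\infty$ depends on $i$.*

*Proof.* Choose rationals $\alpha,\beta$ with $0<2\alpha<\beta/2$ such that $u^0>0$ on $(0,2\alpha]$ and $u^\infty>0$ on $[\beta/2,\infty)$. On $J=[\alpha/2,2\beta]$, a partition of unity gives a positive combination of the vectors with continuous coefficients. Approximating these coefficients uniformly by rational polynomials gives a combination $g$ that is positive on $J$. Put
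$$f=g+(\alpha/Y)^l\,u^0+(Y/\beta)^l\,u^\infty .$$

On $J$, the second summand is positive for $y\le2\alpha$ and is uniformly $O(2^{-l})$ for $y\ge2\alpha$. The third behaves symmetrically. So $f>0$ on $J$ for large $l$.

For $y\le\alpha/2$, the ratio of the other two summands to the second is, in each coordinate, at most $Cy^{-C}(y/\alpha)^l$ in absolute value, for some constant $C$. This tends to $0$ uniformly as $l$ grows. The case $y\ge2\beta$ is symmetric. Hence $f>0$ on $(0,\infty)$ for large $l$.

For large $l$, the lowest terms of $f$ come from the second summand and the highest terms from the third, which gives property 2. Multiplying by a large power of $1+Y$ and by a common denominator preserves property 2 and gives property 1. ∎

**Theorem 4.3.** *A schedule system has a full solution if and only if it has a witness at every $\lambda\in[0,\infty]$. In that case, for every witness $z$ at $1$ there is a full solution $x$ such that $x(1)$ is a positive rational multiple of $z(1)$.*

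*Proof.* A full solution $x$ is itself a witness everywhere. The inequalities follow from the bijections that define $\prec$. The sets $\{l\mid\operatorname{ord}x_l\le\tau\}$ and $\{l\mid\deg x_l\ge\tau\}$ are unions of members of $\mathcal S$.

Conversely, choose a witness for each $\lambda$, using the prescribed one at $1$. Multiply all the others by $(1-X)^2$. They remain witnesses and now vanish at $1$. So every chosen $z$ satisfies $z_i(1)=z_j(1)$ for $(i,j)\in D$. Each $w^n_{ij}(z)$ is then continuous on $(0,\infty)$, with value $n(z_j'(1)-z_i'(1))-z_i(1)$ at $1$.

Let $O_n(z)\subseteq(0,\infty)$ be the open set on which $z$ and all $w^n_{ij}(z)$ with $(i,j)\in D$ are positive. We make three observations.

- The sets $O_n(z)$ increase with $n$. On $O_n(z)$ the term $(z_i-z_j)/(1-Y)$ of (4) is positive, and a positive value of this term grows with $n$.
- If $z$ is a witness at $\lambda\in(0,\infty)$, the value of this term at $\lambda$ tends to $+\infty$ with $n$. So $\lambda\in O_n(z)$ for large $n$.
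- If $z$ is a witness at $0$ and $1/n<\operatorname{ord}z_j-\operatorname{ord}z_i$, then $Yz_i-z_j$ has a positive lowest coefficient. So for large $n$ the set $O_n(z)$ contains all small $\lambda$. Symmetrically, a witness at $\infty$ covers all large $\lambda$.

By compactness, there are one $n$ and finitely many chosen witnesses whose sets $O_n(z)$ cover $(0,\infty)$. We include the witnesses $z^0$ at $0$ and $z^\infty$ at $\infty$. By the first observation, we may take $n$ to be a multiple of the denominators of all their exponents.

The extended vectors $(z,w^n(z))$ now have entries in $\mathbb Q[Y^{\pm1}]$ and depend $\mathbb Q[Y^{\pm1}]$-linearly on $z$. Lemma 4.2 gives a combination $(x,w^n(x))$ with coefficients in $\mathbb N$ and no zero entry. Clearly $Ax=0$, and Lemma 4.1 gives the constraints in $D$.

It remains to check $\mathcal S$. At a time off the grid no variable occurs. Let $\tau_0$ be a common point of the ranges. At a grid time $\tau\le\tau_0$, the variables that occur are $\{i\mid\operatorname{ord}x_i\le\tau\}$. This set is in $\mathcal S$, because the orders of $x$ are those of $z^0$ shifted by a constant. For $\tau\ge\tau_0$ we argue in the same way with $z^\infty$.

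Only the prescribed witness is nonzero at $1$, so $x(1)$ is a rational multiple of its value. The factor is positive because both vectors are. ∎

The period will come from the following description, which involves no positivity.

**Lemma 4.4.** *If $\Sigma$ has a full solution, then the vectors $x(1)$ of all its solutions generate the group*
$$G(\Sigma)=\{z(1)\mid z\in\mathbb Z[X]^m,\ Az=0,\ z_i(1)=z_j(1)\text{ for all }(i,j)\in D\}.$$
*Generators of this group are computable.*

*Proof.* Rounding all exponents down commutes with multiplication by $A$ and preserves values at $1$. After a further multiplication by a power of $X$, this shows $x(1)\in G(\Sigma)$ for every solution $x$.

Conversely, let $z$ be as in the definition and let $x$ be a full solution. Choose $n$ so that all exponents of $x$ are even multiples of $1/n$. Then every $w^n_{ij}(x)$ with $(i,j)\in D$ is nonzero and has nonnegative coefficients. The vector
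$$\tilde x=c\,(Y^{-c}+Y^{-c+1}+\dots+Y^{c})\,x$$
is a solution. For large $c$, each nonzero coefficient of $(z,w^n(z))$ is smaller in absolute value than the corresponding coefficient of $(\tilde x,w^n(\tilde x))$. So $\tilde x+z$ has the same monomials as $\tilde x$, and by Lemma 4.1 it is a solution. Thus $z(1)$ is a difference of values of two solutions.

Generators of the kernel of $A$ over $\mathbb Z[X]$ are computable by Gröbner bases [3, Chapter 4]. We intersect the integer span of their values at $1$ with the equalities given by $D$. ∎

## 5 The Cut-Off Algorithm

A variable is *dead* if it is zero in every solution. The algorithm removes dead variables until a full solution exists. Throughout, we assume that the largest member of $\mathcal S$ inside a given set can be computed in polynomial time, as it can for $\Sigma(N)$.

**Lemma 5.1.** *There is a notion of certificate, of polynomial size and verifiable in polynomial time, with two properties. Every variable with a certificate is dead. If $\Sigma$ has no full solution, then some variable has a certificate.*

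*Proof.* The kernel of $A$ over $\mathbb Q[X]$ is generated by its elements of degree at most $m$. To see this classical fact, fix a nonzero minor $\delta$ of maximal size. Cramer's rule gives kernel vectors of degree at most $m$ with which the nonbasic coordinates of any kernel vector can be reduced modulo $\delta$. By Cramer's rule again, the basic coordinates then have degree below $m$.

So linear algebra over $\mathbb Q$ yields in polynomial time a matrix $B$ whose columns generate this kernel. Every $z\in R^m$ with $Az=0$ has the form $Bu$ with $u$ over $R$, as we see by splitting $z$ according to its exponents modulo $1$.

If there is no full solution, Theorem 4.3 gives a $\lambda$ without a witness. We describe a certificate for each case.

*Case $\lambda\notin\{0,1,\infty\}$.* Let $C$ be the matrix with rows $B_i$ for all $i$, and $(1-X)(B_i-B_j)$ for $(i,j)\in D$. We say that both kinds of row *belong to* $i$. The system $C(\lambda)u>0$ has no real solution, since a nearby rational one would give the witness $Bu$. By Gordan's theorem there is a nonzero $\eta\ge0$ with $\eta^TC(\lambda)=0$.

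For a solution $x=Bu$, the vector $C(\lambda)u(\lambda)$ is nonnegative, and it is positive in the rows belonging to $i$ unless $x_i=0$. So every row in the support of $\eta$ belongs to a dead variable.

If $\eta$ has minimal support, then after scaling its nonzero entries are minors of $C(\lambda)$, up to sign. The certificate lists the corresponding signed minors of $C$ as a polynomial vector $\eta(X)$, and names a row. The verifier checks that some $\lambda>0$, $\lambda\ne1$, makes $\eta(\lambda)$ nonnegative, positive in that row, and orthogonal to the columns of $C(\lambda)$. This is an existential sentence in one real variable, decidable in polynomial time [9].

*Case $\lambda=1$.* The pairs $(z(1),z'(1))$ of kernel vectors are exactly the pairs
$$(\zeta,\zeta')=(B(1)u,\ B'(1)u+B(1)u')$$
with rational vectors $u,u'$. Impose $\zeta\ge0$, and $\zeta_i=\zeta_j$ and $\zeta'_i\le\zeta_j'$ for $(i,j)\in D$. Since there is no witness, the inequalities cannot all be strict at once. By convexity, one of them, $\zeta_i\geq0$ or $\zeta'_i\le\zeta'_j$, is tight on the whole cone. Linear programming verifies this. Every solution $x$ gives a point of the cone at which this inequality is strict unless $x_i=0$. So $i$ is dead.

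*Case $\lambda=0$.* Let $\mathbb F$ be the fraction field of $R$, ordered so that an element of $R$ has the sign of its lowest coefficient. The function $\operatorname{ord}$ extends to $\mathbb F$. Let $\mathcal O$ be the set of vectors $o\in(\mathbb Q\cup\{\infty\})^m$ such that

- (a) $o=\operatorname{ord}z$ for some $z\in\mathbb F^m$ with $z\ge0$ and $Az=0$;
- (b) $o_i<o_j$ or $o_j=\infty$, for all $(i,j)\in D$;
- (c) $\{i\mid o_i\le\tau\}\in\mathcal S$ for all $\tau\in\mathbb Q$.

Every solution $x$ has $\operatorname{ord}x\in\mathcal O$. A vector of $\mathcal O$ with only finite entries would give a witness at $0$ after clearing denominators, so there is no such vector.

Let $\Gamma=\{0,\frac1{2m},\frac2{2m},\dots,2m^2\}\cup\{\infty\}$. We claim that for every $o\in\mathcal O$, some vector in $\mathcal O\cap\Gamma^m$ has the same infinite entries. We use the tropical description of orders in a cone, as in [11]. The vector $z$ in (a) is a positive combination of nonnegative kernel vectors $e^a$ of minimal support. We may scale each $e^a$ so that its nonzero entries are minors of $A$ up to sign, with integer orders in $[0,m]$. Nonnegative elements do not cancel, so
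$$o_i=\min_a(\gamma_a+\operatorname{ord}e^a_i),$$
where $\gamma_a$ is the order of the coefficient of $e^a$.

Keep one minimizing $e^a$ for each finite $o_i$ and discard the rest. Write down the difference constraints saying that the chosen terms attain the minima, together with all relations $<$ and $=$ among the finite $o_i$. They have at most $2m$ unknowns and integer constants in $[-m,m]$. In the constraint graph, a simple cycle with a strict edge has weight at least $1$. So the constraints stay feasible when each strict inequality is required to hold with margin $\frac1{2m}$. Shortest paths, shifted by $2m^2$, then give a solution in $\Gamma$. The new vector satisfies (a) with $z=\sum_aX^{\gamma_a}e^a$. Conditions (b) and (c) depend only on the relative order of the entries. This proves the claim.

We now maintain a vector $\ell\in\Gamma^m$ that lies below every member of $\mathcal O\cap\Gamma^m$, starting from $\ell=0$. While all entries of $\ell$ are finite, $\ell\notin\mathcal O$. In each of the following cases we raise one entry to the next element of $\Gamma$.

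- If (b) fails for $(i,j)$, then $o_j>\ell_i\geq\ell_j$ for all $o\in\mathcal O\cap\Gamma^m$. Raise $\ell_j$.
- If (c) fails for $\tau$, take $i\in S=\{j\mid\ell_j\le\tau\}$ outside the largest member of $\mathcal S$ contained in $S$. Then $o_i>\tau\ge\ell_i$ for all such $o$. Raise $\ell_i$.
- If (a) fails, maximize each $z_i$ over $\mathbb F$ subject to $Az=0$ and $0\le z_j\le X^{\ell_j}$ for all $j$. For some $i$ the maximum has order above $\ell_i$, since otherwise the sum of the $m$ optimal vectors would satisfy (a). Every nonnegative kernel vector with orders at least $\ell$ has a feasible positive rational multiple. So $o_i>\ell_i$ for all such $o$. Raise $\ell_i$.

A step of the last kind is certified by optimal basic primal and dual solutions. Their entries are quotients of polynomials in $X^{1/(2m)}$ of polynomial size. After $O(m^4)$ steps some $\ell_i$ equals $\infty$, and by the claim $i$ is dead. The sequence of steps is the certificate.

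*Case $\lambda=\infty$.* Substitute $1/X$ for $X$, multiply $A$ by $X$, and reverse the pairs in $D$. This reduces to the previous case. ∎

For a set $U$ of variables, let $\Sigma_U$ keep the columns of $A$, the pairs of $D$ and the members of $\mathcal S$ that lie within $U$. Call $U$ *closed* if no pair of $D$ has exactly one member in $U$. For closed $U$, the solutions of $\Sigma_U$ are the solutions of $\Sigma$ that vanish outside $U$.

The transition $t_0$ of Lemma 2.1 has only output arcs, so it corresponds to a single variable $y_{t_0}$.

> **Algorithm 1.** CutOff$(N,M,M')$
>
> *Input:* an admissible instance. *Output:* EMPTY, or a pair $(d,k_0)$.
>
> 1. Let $\Sigma:=\Sigma(N^\circ)$, and let $U$ be the set of all its variables.
> 2. If a pair of $D$ has exactly one member in $U$, remove that member and repeat step 2.
> 3. If some $i\in U$ has a certificate in $\Sigma_U$, remove $i$ and go to step 2.
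> 4. If $y_{t_0}\notin U$, return EMPTY.
> 5. Let $d$ be the gcd of the $y_{t_0}$-coordinates of generators of $G(\Sigma_U)$.
> 6. Enumerate cycles of $N^\circ$ with rational time stamps until the numbers of firings of $t_0$ found have gcd $d$.
> 7. Let $k_0$ be the square of the largest of these numbers, and return $(d,k_0)$.

**Lemma 5.2.** *Steps 2 and 3 terminate and remove exactly the dead variables. The final system $\Sigma_U$ has a full solution.*

*Proof.* Each round removes a variable, and the search for a certificate is finite. By induction, only dead variables are removed. In step 2 this holds because $\prec$ relates schedules of equal size, and in step 3 it follows from Lemma 5.1. At the end $U$ is closed and no certificate exists. So $\Sigma_U$ has a full solution, and no variable in $U$ is dead. ∎

**Theorem 5.3.** *For every inhibitor-free TAPN $N$ one can compute generators of the group generated by $\Pi(N)$, and a formula of linear rational arithmetic that defines $\{q\pi\mid q\in\mathbb Q_{>0},\ \pi\in\Pi(N)\}$.*

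*Proof.* Both directions of Theorem 3.4 provide two consecutive multiples of a vector. So $\Pi(N)$ and the set of vectors $\Lambda x(1)$ generate the same group and have the same positive rational multiples. By Lemmas 5.2 and 4.4, applied to $\Sigma(N)$, the group is $\Lambda G(\Sigma_U)$ for the final $U$.

For the second part, consider all closed $U$ such that $\Sigma_U$ has a full solution. This condition is decidable by Lemma 5.1. By Theorem 4.3, the required set consists of the vectors $\Lambda z(1)$ where $z$ is a witness at $1$ for one of these systems. The case $\lambda=1$ of Lemma 5.1 describes these vectors by linear equations and strict inequalities. ∎

We can now conclude with the main result.

**Theorem 5.4.** *Let $(N,M,M')$ be an admissible instance, with $N$ inhibitor-free. Algorithm 1 terminates, and it returns EMPTY if and only if $K=\emptyset$. Otherwise its output satisfies*
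$$\{k\in d\mathbb N\mid k\ge k_0\}\subseteq K\subseteq d\mathbb N .$$
*Nonemptiness of $K$ is in coNEXP. It is in coNP if $M$, $M'$ and the interval endpoints are unary and the degree is bounded.*

*Proof.* By Lemma 2.1 and Theorem 3.4, $K$ is empty exactly when $y_{t_0}$ is dead. By Lemma 5.2 this is tested in step 4.

If $K$ is not empty, the proof of Theorem 5.3 shows that $d=\gcd K$, so step 6 terminates. The set $K$ is closed under addition. By Schur's bound for the coin problem, every multiple of $d$ from $k_0$ on is a sum of numbers found in step 6.

Emptiness is certified by a sequence of removals, with their certificates, that ends with $y_{t_0}$. This can be checked in time polynomial in the size of $\Sigma$, which gives both complexity bounds. ∎

In particular, the cut-off problem is decidable for admissible instances: $K$ contains all large numbers exactly when the algorithm returns $d=1$.

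**Corollary 5.5.** *If in addition $N$ is bounded from $kM$ for every $k$, then $K$ can be computed exactly. In particular, it is then decidable whether $kM\to^*kM'$ holds for all $k$.*

*Proof.* Each of the finitely many cases $k<k_0$ is a reachability question for a bounded net. It is decided on the finite region graph or, for nets in the syntax of [10], by the algorithm given there. ∎

The corollary applies whenever transitions preserve the number of tokens. It therefore covers leaderless rendez-vous networks of one-clock processes with location invariants, provided that the initial location is untimed and the final one has no invariant.

## 6 Lower Bounds

We finally show that the coNP bound is tight and that the assumptions of Theorem 5.4 cannot be dropped. Two of the reductions pass through polynomial equations.

**Lemma 6.1.** *Take homogeneous linear equations in $x_0,\dots,x_r$ whose coefficients are integer polynomials of degree at most $2$, with integers in binary. One can construct in polynomial time a TAPN of degree at most $2$, with constants $0$ and $1$ and no invariants or transport arcs, and an untimed place $\mathit{in}$ with the following property. We have $k\cdot\mathit{in}\to^*0$ if and only if the equations have a solution over $\mathbb N[X]$ with $x_0(1)=k$. If the arc leaving $\mathit{in}$ gets the guard $[0,0]$, the condition becomes $x_0=k$.*

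*Proof.* Write each equation with nonnegative coefficients on both sides. Give it one place for each side, and a transition that consumes one token of age $0$ from each of the two.

Each variable $x_i$ gets a transition $t_i$. It has no input arc, except that $t_0$ consumes from $\mathit{in}$. For each term $cX^lx_i$, a firing of $t_i$ sends a token through $l$ transitions with guard $[1,1]$. A chain of doubling transitions with guards $[0,0]$, following the binary expansion of $c$, then delivers $c$ tokens to the place of the term's side.

The empty marking is reached exactly when all tokens are consumed at their prescribed ages. This is possible exactly when the two sides of each equation receive equally many tokens at every time, that is, when the schedules of the $t_i$ solve the equations. Rounding all times down gives a solution over $\mathbb N[X]$. ∎

**Theorem 6.2.** *Nonemptiness of $K$ is coNP-hard for admissible instances of degree $2$ with unary numbers.*

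*Proof.* We use the encoding of Boolean constraints by a single square due to Pardalos and Vavasis [23] and Matsui [21]. Let $\varphi$ be a formula in conjunctive normal form with three literals per clause. Define a polytope $Q$ by
$$0\le\xi_i\le1,\qquad \max(0,\xi_i+\xi_j-1)\le\xi_{ij}\le1\quad(j<i),$$
and by requiring that in each clause the literals, read as $\xi_i$ or $1-\xi_i$, sum to at least $1$. It contains the point with all coordinates $\frac12$. Put
$$\alpha=\sum_i8^i\xi_i,\qquad\beta=\sum_i8^{2i}\xi_i+2\sum_{j<i}8^{i+j}\xi_{ij}.$$
With $\delta_i=\min(\xi_i,1-\xi_i)$ we have $\xi_i(1-\xi_i)\ge\delta_i/2$ and $\xi_{ij}-\xi_i\xi_j\ge-\delta_i$ on $Q$. Hence
$$\beta-\alpha^2\ge\Big(\frac12-\frac27\Big)\sum_i8^{2i}\delta_i\ge0 .$$
So $\beta=\alpha^2$ holds somewhere on $Q$ exactly when $\varphi$ is satisfiable.

The polynomial
$$q_\xi=(X-1)^2-2\alpha(X-1)+\beta=(X-1-\alpha)^2+(\beta-\alpha^2)$$
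has coefficients that are affine in $\xi$. Write $Q$ as $g_1(\xi)\ge0,\dots,g_r(\xi)\ge0$ with integer affine functions, where $g_1=1$. Apply Lemma 6.1 to the equations saying that $x_0\,q_\xi=\sum_{l=1}^rx_l\,g_l(\xi)$ holds identically in $\xi$.

In any solution, $x_0q_\xi$ has nonnegative coefficients for all $\xi\in Q$. If $\varphi$ is satisfiable, one such $q_\xi$ has the positive root $1+\alpha$, which forces $x_0=0$.

If $\varphi$ is unsatisfiable, every $q_\xi$ with $\xi\in Q$ is positive on $(0,\infty)$. By Pólya's theorem, some $(1+X)^lq_\xi$ has nonnegative coefficients at all vertices of $Q$, and hence on all of $Q$. By Farkas' lemma, each coefficient is a nonnegative rational combination of $g_1,\dots,g_r$. Clearing denominators gives a solution with $x_0\ne0$. ∎

**Theorem 6.3.** *The following problems are undecidable.*

1. *Whether $k\in K$ for admissible instances, for any fixed $k\ge1$.*
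2. *Whether $K\ne\emptyset$, if inhibitor arcs are allowed.*
3. *Whether $K\ne\emptyset$, if $M$ may mark a place that is not untimed.*
4. *Whether $K\ne\emptyset$, if $M'$ may mark a place with an invariant.*

*Proof.* Take a deterministic two-counter machine that starts with empty counters and empties them before halting. Parts 1 and 2 are standard; compare [24, 20].

*Part 1.* Store the counters in places with invariant $[0,1]$. To test a counter for zero, the control waits two time units, during which only tokens of the other counter may be replaced by fresh ones. This is possible exactly when the tested counter is empty. Start the machine by a transition that consumes $k$ tokens from $\mathit{in}$, and remove the control token on halting. Then $k\cdot\mathit{in}\to^*0$ exactly when the machine halts.

*Part 2.* An inhibitor arc tests a place for emptiness. Use such arcs for the zero tests, and for a lock that prevents a new start while the machine is running. Each token of $\mathit{in}$ starts one run.

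*Part 3.* We first write the machine as an iteration $s_{t+1}=\max(0,Ws_t)$ of nonnegative vectors. There is one coordinate for each counter and an indicator $q$ for each instruction. Counters carry over their values. An increment or decrement adds $\pm q$ to its counter and passes $q$ to its successor. A test of a counter $c$ takes two steps. It first sets two auxiliary coordinates to $q^*=q$ and $q^0=\max(0,q-c)$. It then passes $q^0$ to the zero successor and $q^*-q^0$ to the other one. The halting instruction passes nothing on.

Let $s_0=a$ be the initial vector. The machine halts exactly when $s_t$ is eventually zero. This is unaffected by scaling $W$ by a positive rational, so we assume that its absolute column sums are at most $\frac13$.

We enforce the maximum by linear programming duality. We claim that the machine halts exactly when there are finitely supported sequences $(u_t)_{t\geq0}$ and $(y_t)_{t\geq0}$ of nonnegative rational vectors with
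$$r_t:=u_t-Wu_{t-1}\ge0,\qquad r'_t:=\mathbf 1+W^Ty_{t+1}-y_t\ge0,\qquad\sum_t\mathbf 1^Tu_t\le a^Ty_0, \tag{5}$$
where $Wu_{-1}$ stands for $a$. Expanding the definitions gives
$$\sum_t\mathbf 1^Tu_t-a^Ty_0=\sum_t\big(u_t^Tr'_t+y_t^Tr_t\big).$$

Under (5), all products on the right vanish. The second condition bounds all entries of all $y_t$ by $\frac32$, and so every entry of $y_t+r'_t$ is at least $\frac12$. In each coordinate, therefore, $u_t$ or $r_t$ is zero. This means that $u_t=\max(0,Wu_{t-1})$, so $u=s$ and the machine halts.

Conversely, if the machine halts, take $u=s$ and define $y$ backwards in time. Let $y_t$ equal $\mathbf 1+W^Ty_{t+1}$ in the coordinates where $u_t$ is positive, and $0$ elsewhere. By induction its entries lie in $[0,\frac32]$. Then $r'_t\ge0$ and all the products vanish, so (5) holds.

Now consider the following coefficientwise inequalities, in vectors $u,v,w$ and scalars $x_0,f,g$ over $\mathbb N[X]$:
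$$u\ge x_0a+XWu,\qquad v\le2x_0\mathbf 1,\qquad v+Xw\le f\mathbf 1+W^Tw,$$
$$f\le x_0+Xf,\qquad \mathbf 1^Tu+g\le a^Tv+Xg .$$
Suppose that $x_0=k\geq1$. Then $v$ is constant and all coefficients of $f$ are at most $k$. Evaluating the last inequality at $1$, we see that the coefficient sequences of $u/k$ and $(v+Xw)/k$ satisfy (5).

Conversely, multiply sequences satisfying (5) by a common denominator $k$ to obtain $u$ and $v+Xw$. Take $f=k(1+X+\dots+X^l)$ with $l$ beyond their supports, and let $g$ have coefficients $g_t=\sum_{t'>t}\mathbf 1^Tu_{t'}$. All five inequalities then hold with $x_0=k$.

Clear denominators, add slack variables, and apply Lemma 6.1 with the guard $[0,0]$. For the resulting net, with $M=\mathit{in}$ and $M'=0$, the set $K$ is nonempty exactly when the machine halts.

*Part 4.* In the net of part 3, all arcs leaving a given place have the same guard, either $[0,0]$ or $[1,1]$. Reverse all arcs, keep the guard associated with each place, and give $\mathit{in}$ the invariant $[0,0]$. Reversing time turns the runs $k\cdot\mathit{in}\to^*0$ of the old net into the runs $0\to^*k\cdot\mathit{in}$ of the new one, and conversely. ∎

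## 7 Conclusion

We considered dense-time nets with transport arcs and age invariants, without inhibitor arcs, and with an untimed source and an invariant-free target. Exact reachability is undecidable for each fixed number of copies, yet one algorithm settles all but finitely many of these numbers. When every instance is bounded, a bounded search such as that of [10] settles the rest.

We have not implemented the algorithm. The threshold $k_0$ is found by enumeration, and we give no bound on its size. The exact complexity for binary constants or unbounded degree remains open, as does the extension to tokens with several clocks.
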